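# Sharp Momentum Dependence of the Generalized Polyak Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Johansson and Zhang (2023) adapted the Polyak step size to a moving averaged gradient with momentum parameter $\beta$. On smooth convex functions with quadratic growth and condition number $\kappa$, they proved that their method, ALR-MAG, halves the distance to the solution in $O(\kappa/(1-\beta))$ iterations. We show that, for the same algorithm and assumptions, $O(\kappa(1-\beta)^{-2/3}+(1-\beta)^{-1})$ iterations suffice. The exponent $2/3$ is sharp: we prove a matching lower bound whenever $\kappa(1-\beta)$ exceeds an absolute constant. If the function is strongly convex, or the step size is divided by a constant $c>1$, the leading term becomes $O(\kappa)$, so momentum has only an additive cost. We also prove an additive bound for the stochastic method ALR-SMAG, under a moment condition that is automatic for interpolating models.

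## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f(x;\xi)],$$
where the losses are convex and smooth and the minimum $f^*$ is attained at a point $x^*$.

The Polyak step size (Polyak, 1987) uses the optimal value in place of smoothness and growth constants. Wang et al. (2023) extended it to momentum by putting the moving averaged gradient in the denominator. They proved linear convergence of the resulting deterministic and stochastic methods, ALR-MAG and ALR-SMAG. Both guarantees multiply the iteration count of the momentum-free method by $1/(1-\beta)$, which is large for the values of $\beta$ used in practice. We determine how much of this factor is necessary in the deterministic theorem, and give conditions under which it disappears from the leading term.

### 1.1 Motivation

The factor $1/(1-\beta)$ comes from bounding the momentum direction $d$ by the Cauchy–Schwarz inequality, as if all past gradients were aligned. Convexity limits such alignment: if the new gradient is aligned with the previous direction, then the previous step has reduced the loss.

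A formal calculation suggests how to use this. Let $\ell=f(x)-f^*$, and consider the flow
$$\dot x=-\frac{\ell}{c\|d\|^2}\,d,\qquad \dot d=\nabla f(x)-(1-\beta)d .$$
The terms containing $\langle\nabla f(x),d\rangle$ cancel in the derivative of $\log(\ell^c\|d\|)$, which equals $-(1-\beta)$. So the product $\ell^c\|d\|$ decays even when the steps are very short. Our proofs rest on discrete inequalities for this product and do not use the flow.

### 1.2 Contribution

**The sharp dependence on momentum for ALR-MAG.**

(i) Under the assumptions of Wang et al. (2023), we improve the rate parameter from $\frac{1-\beta}{2\kappa}$ to $\min\{\frac{(1-\beta)^{2/3}}{4\kappa},\frac{1-\beta}{9}\}$ for large $\beta$ and $\kappa$ (Theorem 3).

(ii) We construct functions on which ALR-MAG needs $\Omega(\kappa(1-\beta)^{-2/3})$ iterations to halve the distance to $x^*$. For $\beta$ near one, two variables suffice (Theorem 4).

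(iii) Under strong convexity, or with a damped step size, the iteration count per unit of $\log(1/\epsilon)$ is $O(\kappa+(1-\beta)^{-1})$ (Theorem 5).

**An additive bound for ALR-SMAG.**

(i) Up to logarithms, we replace the product $\kappa/(1-\beta)$ by the sum $\kappa H+1/(1-\beta)$, in both the rate and the noise term. Here $H$ is the relative second moment of the mini-batch loss. A cap on the step size is also covered (Theorem 8).

(ii) Under interpolation with batch size $B$, one can take $H=1+\kappa/B$ with no further assumption (Corollary 9).

## 2 Adaptive Step Sizes

Let $S_1,S_2,\dots$ be independent, identically distributed mini-batches. Their average losses satisfy $\mathbb E f_S=f$ and $\mathbb E\nabla f_S=\nabla f$. Define
$$\ell_S(x)=f_S(x)-\inf f_S,\qquad \sigma^2=\mathbb E\,\ell_S(x^*),\qquad \ell_k=\ell_{S_k}(x_k),\qquad g_k=\nabla f_{S_k}(x_k).$$
Given $\beta\in[0,1)$, $c\ge1$, $\eta_{\max}\in(0,\infty]$, a point $x_1$ and $d_0=0$, **ALR-SMAG** iterates
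$$d_k=\beta d_{k-1}+g_k,\qquad \eta_k=\min\Big\{\frac{\ell_k}{c\|d_k\|^2},\,\eta_{\max}\Big\},\qquad x_{k+1}=x_k-\eta_kd_k. \tag{1}$$
We set $\eta_k=0$ when $\ell_k=0$. We assume $\sigma^2<\infty$, and allow $\eta_{\max}=\infty$ only when $\sigma=0$, in which case $\eta_{\max}\sigma^2$ means zero.

In the deterministic setting $f_S=f$, so $\ell_k=f(x_k)-f^*$, and we assume that $x_1$ is not a minimizer. **ALR-MAG** is the deterministic method with $c=1$ and $\eta_{\max}=\infty$.

## 3 Related Work

**Polyak step sizes without momentum.** Hazan and Kakade (2019) proved the complexity $O(\kappa\log(1/\epsilon))$ for smooth strongly convex functions, and He et al. (2025) showed that it is tight. Loizou et al. (2021) analyzed the capped stochastic Polyak step size in terms of $\sigma^2$.

**Polyak step sizes with momentum.** Polyak steps along combinations of past subgradients go back to Camerini et al. (1975) and Brännlund (1995). The closest work is Wang et al. (2023). To our knowledge, their bounds, recalled in Section 4, are the best previous linear rates for iteration (1).

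Later papers study related rules. Schaipp et al. (2024) prove an $O(1/((1-\beta)\sqrt K))$ bound for MoMo on convex interpolation problems. Oikonomou and Loizou (2025) give sublinear rates for stochastic heavy ball with Polyak steps scaled by $1-\beta$. Zhang et al. (2026) scale the step by $(1-\sqrt\beta)^2$ and obtain a linear rate for every $\beta$, with this factor entering the rate.

**Acceleration and lower bounds.** Other algorithms combine knowledge of $f^*$ with Nesterov-type acceleration and have a better dependence on $\kappa$ (Barré et al., 2020; Deng et al., 2024). Our results concern the unmodified iteration (1), and we do not claim acceleration.

Goujaud et al. (2025) use planar cycles to rule out acceleration of heavy ball with constant parameters. Our lower bound also uses an oscillating planar orbit, although ALR-MAG cannot cycle. It uses two standard tools: smoothing of a maximum of affine functions (Nesterov, 2005; Taylor et al., 2017), and selection of an orbit by nested intervals.

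## 4 Preliminaries and Convergence Analysis

Throughout, each $f(\cdot;\xi)$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. The function $f$ is **$\mu$-semi-strongly convex** if
$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2\quad\text{for all }x.$$
This is also called quadratic growth. We write
$$\kappa=\frac L\mu,\quad \delta=1-\beta,\quad R_k=\|x_k-x^*\|^2,\quad G_k=\sum_{i=1}^k\beta^{k-i}\|g_i\|^2,\quad s_k=\langle d_k,x_{k+1}-x^*\rangle .$$

The two results that we improve both assume that $f$ is $\mu$-semi-strongly convex.

**Theorem A** (Wang et al., 2023, Theorem 4.4). *ALR-MAG satisfies $R_{k+1}\le(1-\frac{\delta}{2\kappa})^kR_1$.*

**Theorem B** (Wang et al., 2023, Theorem 4.6). *For $c>1$, ALR-SMAG satisfies*
$$\mathbb ER_{k+1}\le(1-\rho_1)^kR_1+\frac{2\eta_{\max}\sigma^2}{\rho_1\delta},\qquad \rho_1=\min\Big\{\frac{(c-1)\delta}{2c^2\kappa},\frac{(2c-1)\mu\eta_{\max}}{2c}\Big\}.$$

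Our first lemma rearranges the basic estimates of that paper. All proofs are in the appendices.

**Lemma 1.** *Iteration (1) satisfies $\|d_k\|^2\le G_k/\delta$ and*
$$R_{k+1}=R_k-2\eta_ks_k-\eta_k^2\|d_k\|^2, \tag{2}$$
$$s_k=\beta s_{k-1}+\langle g_k,x_k-x^*\rangle-\eta_k\|d_k\|^2. \tag{3}$$
*If $\sigma=0$, then $d_k\ne0$ whenever $\ell_k>0$, and*
$$s_k\ge\frac{G_k}{2L},\qquad \delta^2\|d_k\|^2\le\delta G_k\le4L^2R_{k+1}. \tag{4}$$
*In the deterministic setting, $\ell_k>0$ for every $k$.*

### 4.1 ALR-MAG in Deterministic Optimization

The next lemma controls the product of the loss and the momentum norm from both sides. It uses only convexity.

**Lemma 2.** *ALR-MAG satisfies*
$$\ell_{k+1}^2\|d_{k+1}\|^2\le\beta\Big(1-\frac\delta3\Big)^3\ell_k^2\|d_k\|^2+\ell_{k+1}^2\|g_{k+1}\|^2. \tag{5}$$
*If $\|g_k\|\le\|d_k\|$, then also*
$$\ell_{k+1}^2\|d_k\|^2\ge\beta^2\ell_k^2\|d_{k-1}\|^2-\ell_k^2\|g_k\|^2. \tag{6}$$

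In (5), the new gradient enters with coefficient one, whereas the Cauchy–Schwarz bound has coefficient $1/\delta$. This gives our main result.

**Theorem 3.** *Let $f$ be convex and $L$-smooth. For every $\beta\in[0,1)$, ALR-MAG satisfies*
$$\sum_{k=1}^\infty\big(f(x_k)-f^*\big)\le\frac{2L\|x_1-x^*\|^2}{(1-\beta)^{2/3}}. \tag{7}$$
*If $f$ is also $\mu$-semi-strongly convex, then*
$$\|x_{k+1}-x^*\|^2\le(1-\rho)^k\|x_1-x^*\|^2,\qquad \rho=\min\Big\{\frac{(1-\beta)^{2/3}}{4\kappa},\frac{1-\beta}{9}\Big\}.$$

This rate is strictly better than that of Theorem A whenever $\beta>7/8$ and $\kappa>9/2$. The ratio of the two rate parameters is $\min\{\delta^{-1/3}/2,\,2\kappa/9\}$, which is unbounded.

Both terms in $\rho$ are necessary. For the second, (4) gives
$$R_{k+1}\ge\frac{\delta\beta^{k-1}\|g_1\|^2}{4L^2}$$
on every instance, so the asymptotic contraction factor is never below $\beta$. For the first, we have the following lower bound.

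**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $\beta\in[0,1)$ and $\kappa\ge C_0/(1-\beta)$, there are a convex, $L$-smooth, $\mu$-semi-strongly convex function with $L/\mu=\kappa$ and a point $x_1\neq x^*$ such that ALR-MAG satisfies*
$$\|x_k-x^*\|\ge\tfrac12\|x_1-x^*\|\qquad\text{for all }k\le\frac{c_0\,\kappa}{(1-\beta)^{2/3}}.$$
*When $1-\beta$ is below an absolute constant, the function can be taken on $\mathbb R^2$.*

In this range of $\kappa$, the worst-case number of iterations needed to halve the distance is therefore $\Theta(\kappa(1-\beta)^{-2/3})$. Any bound $R_{k+1}\le C(1-\rho)^kR_1$ valid on the whole class, with an absolute constant $C$, must have $\rho=O(\delta^{2/3}/\kappa)$. The iterates in Theorem 4 have $\ell_k\ge\mu R_1/8$, so (7) is also tight up to a constant.

The factor $\delta^{-2/3}$ disappears when the convexity inequality at $x^*$ has a uniform margin.

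**Theorem 5.** *Let $f$ be convex, $L$-smooth and $\mu$-semi-strongly convex. Run (1) deterministically with $c\ge1$ and $\eta_{\max}=\infty$. Suppose that, for some $\nu>0$ and all $x$,*
$$\langle\nabla f(x),x-x^*\rangle-\frac{f(x)-f^*}{c}\ge\frac\nu2\|x-x^*\|^2. \tag{8}$$
*Then, for $\epsilon\in(0,1)$, we have $R_k\le\epsilon R_1$ whenever*
$$k\ge c\Big(\frac{120L}{\nu}+\frac{6}{1-\beta}\Big)\log\frac1\epsilon+\frac{8c}{1-\beta}\log\frac{3\kappa}{1-\beta}.$$

If $f$ is $\mu$-strongly convex, then (8) holds with $\nu=\mu$ for every $c\ge1$. If $c>1$, convexity and quadratic growth give (8) with $\nu=(1-1/c)\mu$. In both cases, the coefficient of $\kappa$ is independent of $\beta$. In particular, Theorems 4 and 5 show that strong convexity and quadratic growth lead to different worst-case complexities for ALR-MAG.

### 4.2 ALR-SMAG in Stochastic Optimization

Define
$$\bar\ell(x)=\mathbb E\,\ell_S(x)=f(x)-f^*+\sigma^2,\qquad \bar L=L+\frac1{2c\eta_{\max}},\qquad \bar\kappa=\frac{\bar L}{\mu}.$$

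**Assumption 6** (Relative second moment). There is $H\ge1$ such that $\mathbb E[\ell_S(x)^2]\le H\,\bar\ell(x)^2$ for all $x$.

Lemma 2 does not extend directly, because consecutive losses come from different batches. We use the expected loss instead, and set
$$Q_k=\beta^2\|d_{k-1}\|^2+2\bar LH\,\bar\ell(x_k),\qquad \Psi_k=c\log\bar\ell(x_k)+\tfrac12\log Q_k .$$
Let $\mathbb E_k$ denote expectation given $S_1,\dots,S_{k-1}$.

**Lemma 7.** *Under Assumption 6, if $\bar\ell(x_k)>0$, then*
$$\zeta_k:=2c\Bigg(\sqrt{\frac{\bar\ell(x_{k+1})}{\bar\ell(x_k)}}-1\Bigg)+\sqrt{\frac{Q_{k+1}}{Q_k}}-1$$
*satisfies*
$$\zeta_k\ge\max\{\Psi_{k+1}-\Psi_k,\,-3c\},\qquad \mathbb E_k\zeta_k\le-\frac\delta4+15c\bar LH\,\mathbb E_k\eta_k .$$

Thus $\Psi_k$ decreases on average unless the step sizes are at least of order $\delta/(c\bar LH)$.

**Theorem 8.** *Suppose that the assumptions of Theorem B and Assumption 6 hold. Let $\Lambda=3+\log(\bar\kappa/\delta)$. There is a constant $C$, depending only on $c$, such that*
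$$\mathbb E\|x_{k+1}-x^*\|^2\le2e^{-k/T}\|x_1-x^*\|^2+\frac{6T\eta_{\max}\sigma^2}{1-\beta},\qquad T=C\Big(\bar\kappa H\log\Lambda+\frac{\Lambda}{1-\beta}\Big).$$

This has the form of Theorem B, with $T$ in place of $1/\rho_1$. If $\eta_{\max}\ge1/L$, then $\bar\kappa\le3\kappa/2$, while $1/\rho_1$ is of order $\kappa/\delta$. Both the rate and the noise term then improve when $H\log\Lambda\ll1/\delta$ and $\Lambda\ll\kappa$.

**Corollary 9.** *Suppose that the assumptions of Theorem B hold, that $x^*$ minimizes every $f(\cdot;\xi)$, and that each batch consists of $B$ independent samples. With $\eta_{\max}=\infty$,*
$$\mathbb ER_{k+1}\le2e^{-k/T}R_1,\qquad T=C\Big(\kappa\Big(1+\frac\kappa B\Big)\log\Lambda+\frac\Lambda{1-\beta}\Big).$$

A small $H$ does not always require large batches. For $f(x;a)=\frac12\langle a,x-x^*\rangle^2$, where $a$ is any linear image of a vector of independent uniform signs, expanding the fourth moment gives $H=3$ with $B=1$.

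## 5 Conclusion

On ill-conditioned smooth convex problems with quadratic growth, momentum multiplies the worst-case halving time of ALR-MAG by $\Theta((1-\beta)^{-2/3})$. Strong convexity or a damped step makes the cost additive. For the damped step, a similar statement holds with stochastic losses of bounded relative variance.

Our lower bound concerns a constant-factor reduction of the distance from a specially chosen initial point, and its constants are not optimized. We do not determine the exact complexity for all $\kappa<C_0/(1-\beta)$. We also leave open whether the factor $H$ and the logarithms in Theorem 8 are necessary.

## Appendix A. Proofs of the Upper Bounds

We use three standard facts about an $L$-smooth function $\psi\ge0$.

- It satisfies $\|\nabla\psi\|^2\le2L\psi$.
- By this bound and the descent lemma, $\sqrt\psi$ is $\sqrt{L/2}$-Lipschitz.
- If $\psi$ is convex and $\psi(x^*)=0$, then (Nesterov, 2004, Theorem 2.1.5)
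$$\langle\nabla\psi(x),x-x^*\rangle\ge\psi(x)+\frac{\|\nabla\psi(x)\|^2}{2L}. \tag{9}$$

### A.1 Proofs of Lemmas 1 and 2 and Theorem 3

**Proof of Lemma 1.** The bound on $d_k=\sum_i\beta^{k-i}g_i$ is the Cauchy–Schwarz inequality. Identities (2) and (3) follow by substituting $x_k=x_{k+1}+\eta_kd_k$.

Let $\sigma=0$, and suppose that $s_{k-1}\ge G_{k-1}/(2L)$, which holds for $k=1$. By (9),
$$\langle d_k,x_k-x^*\rangle=\beta s_{k-1}+\langle g_k,x_k-x^*\rangle\ge\ell_k+\frac{G_k}{2L}.$$
So $d_k\ne0$ if $\ell_k>0$. Since $\eta_k\|d_k\|^2\le\ell_k$, we also get $s_k\ge G_k/(2L)$. The rest of (4) follows from
$$\frac{G_k}{2L}\le s_k\le\|d_k\|\sqrt{R_{k+1}}\le\sqrt{G_kR_{k+1}/\delta}.$$
In the deterministic setting, $\ell_k>0$ implies $G_k>0$. As (4) holds for every minimizer $x^*$, the point $x_{k+1}$ is not a minimizer. ∎

**Proof of Lemma 2.** Let $r=\ell_{k+1}/\ell_k$. Convexity gives $\ell_k\ge\ell_{k+1}+\eta_k\langle g_{k+1},d_k\rangle$, that is, $\langle g_{k+1},d_k\rangle\le(1-r)\|d_k\|^2$. Therefore
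$$\|d_{k+1}\|^2\le\beta(\beta+2-2r)\|d_k\|^2+\|g_{k+1}\|^2.$$
We have $r^2(\beta+2-2r)\le((\beta+2)/3)^3$. Indeed, either the left side is negative, or the AM–GM inequality applies to $r$, $r$ and $\beta+2-2r$. Multiplying the display by $\ell_{k+1}^2=r^2\ell_k^2$ proves (5).

For (6), let $p=\beta d_{k-1}=d_k-g_k$ and $e=d_k/\|d_k\|$. Convexity gives $\ell_{k+1}\ge\ell_k-\eta_k\langle g_k,d_k\rangle$, so
$$\ell_{k+1}\|d_k\|\ge\ell_k\langle p,e\rangle\ge0,$$
where the last inequality uses $\|g_k\|\le\|d_k\|$. The component of $p$ orthogonal to $e$ has norm at most $\|g_k\|$. Hence $\langle p,e\rangle^2\ge\|p\|^2-\|g_k\|^2$, and squaring the display gives (6). ∎

**Proof of Theorem 3.** Define a discounted running maximum of the losses by
$$F_0=0,\qquad F_k=\max\Big\{\ell_k,\frac{F_{k-1}}{1+\delta/2}\Big\}.$$
We claim that $\ell_k^2\|d_k\|^2\le F_k^2G_k$. This is an equality for $k=1$. Since $(1-\delta/3)^3\le e^{-\delta}\le(1+\delta/2)^{-2}$, inequality (5) gives the induction step:
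$$\ell_{k+1}^2\|d_{k+1}\|^2\le\frac{\beta F_k^2G_k}{(1+\delta/2)^2}+\ell_{k+1}^2\|g_{k+1}\|^2\le F_{k+1}^2G_{k+1}.$$
By (2), (4) and the claim,
$$L(R_k-R_{k+1})\ge\eta_kG_k=\frac{\ell_kG_k}{\|d_k\|^2}\ge\frac{\ell_k^3}{F_k^2}.$$
Thus $V_k=R_k+F_{k-1}/(2L)$ satisfies
$$L(V_k-V_{k+1})\ge\frac{\ell_k^3}{F_k^2}+\frac{F_{k-1}-F_k}{2}.$$

If $F_k=\ell_k$, the right side is $(\ell_k+F_{k-1})/2$. Otherwise $F_{k-1}=(1+\delta/2)F_k\le\frac32F_k$, and the right side is
$$\Big(\frac{\ell_k^3}{F_k^2}+\frac{\delta F_k}{12}+\frac{\delta F_k}{12}\Big)+\frac{\delta F_k}{12}\ \ge\ 3\Big(\frac\delta{12}\Big)^{2/3}\ell_k+\frac{\delta F_{k-1}}{18},$$
by the AM–GM inequality. As $3\cdot12^{-2/3}\ge1/2$, both cases give
$$V_{k+1}\le V_k-\frac{\delta^{2/3}}{2L}\,\ell_k-\frac\delta9\cdot\frac{F_{k-1}}{2L}.$$
Summing and using $V_1=R_1$ proves (7). If $\ell_k\ge\mu R_k/2$, the same inequality gives $V_{k+1}\le(1-\rho)V_k$. Since $R_{k+1}\le V_{k+1}$, the linear rate follows. ∎

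### A.2 Proofs of Lemma 7 and Theorem 5

**Proof of Lemma 7.** The lower bounds on $\zeta_k$ follow from $\log a\le a-1$ and $2c+1\le3c$.

For the upper bound, we drop the index $k$, write $\mathbb E$ for $\mathbb E_k$, and set
$$p=\beta d_{k-1},\quad b=\bar\ell(x_k),\quad z=\frac{2\bar LHb}{Q},\quad \chi=\frac{\langle\nabla f(x_k),p\rangle}{Q},\quad t=\bar LH\,\mathbb E\eta .$$
We may assume $t<\infty$. We have $\|p\|^2=(1-z)Q$ and $\|\nabla f(x_k)\|^2\le\mathbb E\|g\|^2\le2Lb\le zQ$. Hence
$$|\chi|\le\sqrt{z(1-z)}\le\min\{\tfrac12,\ \tfrac14+z\}.$$

*Step 1: a lower bound on the mean step size.* On the event $\ell>0$, we have $\eta=\ell/(cN)$, where $N=\max\{\|d\|^2,\ell/(c\eta_{\max})\}$. Terms with $\ell=0$ are read as zero below. Since $\|g\|^2\le2L\ell$,
$$N\le\|d\|^2+2(\bar L-L)\ell\le2\|p\|^2+4\bar L\ell .$$
The Cauchy–Schwarz inequality and Assumption 6 give
$$b^2\le\mathbb E[\ell/N]\,\mathbb E[\ell N]\le c\,\mathbb E\eta\cdot2bQ .$$
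Therefore $z\le4ct$.

*Step 2: comparison with a step along $p$.* Let $y=x_k-\ell p/(cQ)$. Using $\|d\|^2\le N$, $\|p\|^2\le Q$ and $d-p=g$, we get
$$\Big\|\frac dN-\frac pQ\Big\|^2\le\frac{Q+N-2\langle d,p\rangle}{NQ}\le\frac{2\bar L(\ell+Hb)}{NQ}.$$
So $w=\sqrt{L/(2b)}\,\|x_{k+1}-y\|$ satisfies
$$w^2\le L\eta\cdot\frac{\bar L\ell(\ell+Hb)}{cbQ}.$$
By Cauchy–Schwarz, $(\mathbb Ew)^2\le L\,\mathbb E\eta\cdot z/c\le4t^2$. The Lipschitz property of $\sqrt{\bar\ell}$ gives
$$\sqrt{\bar\ell(x_{k+1})/b}\le\sqrt{\bar\ell(y)/b}+w. \tag{10}$$

*Step 3: cancellation.* By the descent lemma and Assumption 6,
$$\frac{\mathbb E\bar\ell(y)}{b}\le1-\frac\chi c+\frac z{4c^2}\le\frac74 .$$
Using (10) and $\sqrt a\le(1+a)/2$, we obtain
$$\mathbb E\sqrt{\bar\ell(x_{k+1})/b}-1\le-\frac\chi{2c}+\frac z{8c^2}+2t. \tag{11}$$

Next, (10), the triangle inequality and $z\le1$ give
$$\sqrt{Q_{k+1}/Q}\le\sqrt{\beta^2\|d\|^2/Q+z\bar\ell(y)/b}+w.$$
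We have $\mathbb E\|d\|^2/Q\le1+2\chi$ and $\delta(1+2\chi)\ge\delta/2-2z$. So the expression under the last square root has mean at most
$$(1-\delta)(1+2\chi)+\frac{7z}4\le1+2\chi-\frac\delta2+\frac{15z}{4}.$$
It follows that
$$\mathbb E\sqrt{Q_{k+1}/Q}-1\le\chi-\frac\delta4+\frac{15z}8+2t. \tag{12}$$
Adding $2c$ times (11) to (12) cancels $\chi$, and leaves
$$\mathbb E\zeta_k\le-\frac\delta4+\frac{17z}{8}+6ct\le-\frac\delta4+15ct.\qquad∎$$

**Proof of Theorem 5.** Let $m=\lceil1/\delta\rceil$. By Lemma 1, $R_k$ is positive and nonincreasing. For $k\ge m$, (3) and (8) give
$$s_k\ge\frac\nu2\sum_{i=1}^k\beta^{k-i}R_i\ge\frac{\nu R_k}{4\delta}.$$
Then (2) yields $\eta_k\le(2\delta/\nu)\log(R_k/R_{k+1})$. Summing Lemma 7 with $H=1$ and $\bar L=L$, we find
$$\frac{\delta(k-m)}4\le\Psi_m-\Psi_k+\frac{30cL\delta}{\nu}\log\frac{R_m}{R_k}.$$
For every $i$, we have $\mu R_i/2\le\ell_i\le LR_i/2$. By (4), we also have $\mu LR_i\le Q_i\le5L^2R_i/\delta^2$. Hence
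$$\Psi_m-\Psi_k\le\frac{3c}2\Big(\log\frac{R_m}{R_k}+\log\frac{3\kappa}\delta\Big).$$
Combining these bounds with $R_m\le R_1$ and $m\le2/\delta$ gives, for all $k\ge m$,
$$k\le c\Big(\frac{120L}\nu+\frac6\delta\Big)\log\frac{R_1}{R_k}+\frac{8c}\delta\log\frac{3\kappa}\delta .$$
The threshold in the theorem is at least $m$, so the claim follows. ∎

### A.3 Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** The constants $C_1,C_2,\dots$ depend only on $c$. Let $\gamma=1-1/c$ and
$$A_k=\sum_{i\le k}\beta^{k-i}\ell_i,\qquad Z_k=\sum_{i\le k}\beta^{k-i}\ell_{S_i}(x^*),\qquad \varepsilon_k=2\eta_{\max}Z_k,$$
with $\varepsilon_k=0$ if $\sigma=0$. Then $\mathbb E\varepsilon_k\le\bar\varepsilon:=2\eta_{\max}\sigma^2/\delta$.

*Step 1: pathwise bounds.* Convexity and (3) give $s_k\ge\gamma A_k-Z_k$. By (2),
$$P_k:=R_k-R_{k+1}+\varepsilon_k\ge2\gamma\eta_kA_k\ge0. \tag{13}$$
Since $G_k\le2LA_k$ and $Z_k\le c\bar L\varepsilon_k$, we also have
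$$\frac{\gamma\delta}{2L}\|d_k\|^2\le\gamma A_k\le\|d_k\|\sqrt{R_{k+1}}+c\bar L\varepsilon_k .$$
Thus $\|d_k\|^2\le C_1\bar L^2\delta^{-2}(R_{k+1}+\varepsilon_k)$.

Fix $R>0$, let $b_0=\sigma^2+\mu R/4$, and consider any $k\ge2$ such that
$$R/2\le R_k\le2R,\qquad \varepsilon_{k-1}\le R. \tag{14}$$
Then
$$1\le\frac{\bar\ell(x_k)}{b_0}\le4\kappa,\qquad 1\le\frac{Q_k}{2\bar LHb_0}\le\frac{C_2\bar\kappa}{\delta^2}.$$
So all such $\Psi_k$ lie in one interval of length $W=C_3\Lambda$. Set
$$m=\lceil1/\delta\rceil,\qquad M=\lceil16(W+3c)\rceil,\qquad J=(M+1)m.$$

If $(M+1)e^{-m/(8H)}>1/4$, then $1/\delta\le C_4H\log\Lambda$. In that case $1/\rho_1\le C_5\bar\kappa H\log\Lambda$, and Theorem B proves the claim. We therefore assume
$$(M+1)e^{-m/(8H)}\le1/4. \tag{15}$$
This forces $m\ge3$, so $\delta<1/2$ and $\beta^{2m}\ge e^{-8}$.

*Step 2: one block.* Fix $j$, condition on the batches before $j$, and put $R=R_j$. Let $\mathcal P$ and $\mathcal N$ be the sums of $P_k$ and $\varepsilon_k$ over $j\le k<j+J$, so that $R_{j+J}=R-\mathcal P+\mathcal N$. We claim that
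$$\mathbb ER_{j+J}\le(1-q)R+2\,\mathbb E\mathcal N,\qquad q=\min\Big\{\frac1{16},\frac{J}{C_6\bar\kappa H}\Big\}. \tag{16}$$
This is immediate if $\mathbb E\mathcal N\ge R/16$. Otherwise $R>0$ and $\Pr(\mathcal N>R)\le1/16$, and it suffices to prove $\mathbb E\mathcal P\ge qR$.

If $R_k<R/2$ for some $k\in[j,j+J]$, then $\mathcal P\ge R/2$. We are done if this event has probability at least $1/8$, so assume that its probability is smaller.

Split the block into $M+1$ consecutive windows of length $m$. Let $Y_i=\ell_i/\bar\ell(x_i)$, with $Y_i=1$ if the denominator vanishes. Call a window *bad* if its $Y_i$ sum to less than $m/2$. Since $Y_i\ge0$, $\mathbb E_iY_i=1$ and $\mathbb E_iY_i^2\le H$,
$$\mathbb E_ie^{-Y_i/(2H)}\le1-\frac1{2H}+\frac1{8H}\le e^{-3/(8H)}.$$
By Markov's inequality, each window is bad with probability at most $e^{-m/(8H)}$.

Let $\tau$ be the first $k\ge j$ at which one of the following holds:

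- $R_k<R/2$;
- $\sum_{i=j}^{k-1}\varepsilon_i>R$;
- a bad window has ended at $k-1$;
- $k=j+J$.

The event $\{\tau>k\}$ is determined by the batches before $k$. By (15),
$$\Pr(\tau=j+J)\ge1-\tfrac18-\tfrac1{16}-\tfrac14\ge\tfrac12 .$$

Let $j+m\le k<\tau$. Then (14) holds. The last window completed before $k$ lies in $[k-2m,k-1]$, is not bad, and has $\bar\ell(x_i)\ge\mu R/4$ throughout. Hence
$$A_k\ge e^{-8}m\mu R/8. \tag{17}$$

In the sum $\sum_{k=j+m}^{\tau-1}\zeta_k$, bound the last term below by $-3c$ and the others by $\Psi_{k+1}-\Psi_k$. The sum is at least $-W-3c\ge-M/16$, which also holds if it is empty. Taking expectations and using Lemma 7,
$$-\frac M{16}\le-\frac\delta4\cdot\frac{Mm}2+15c\bar LH\;\mathbb E\sum_{k=j+m}^{\tau-1}\eta_k .$$
Since $\delta m\ge1$, the last expectation is at least $M/(240c\bar LH)$. Together with (13) and (17), this gives $\mathbb E\mathcal P\ge JR/(C_6\bar\kappa H)$ for a suitable $C_6$, and proves (16).

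*Step 3: iteration.* Taking full expectations in (16) gives
$$\mathbb ER_{1+nJ}\le(1-q)^nR_1+2J\bar\varepsilon/q.$$
By (13), an incomplete block adds at most $J\bar\varepsilon$. Therefore
$$\mathbb ER_{k+1}\le2e^{-qk/J}R_1+3(J/q)\bar\varepsilon .$$
Finally, $J/q\le16J+C_6\bar\kappa H\le T$ when $C$ is large enough. ∎

**Proof of Corollary 9.** Here $\sigma=0$, and $\ell_S(x)$ is the average of $B$ independent copies of $f(x;\xi)-f(x^*;\xi)$. Each copy has mean $\bar\ell(x)$ and lies between $0$ and $\frac L2\|x-x^*\|^2\le\kappa\bar\ell(x)$. Its variance is thus at most $\kappa\bar\ell(x)^2$, so Assumption 6 holds with $H=1+\kappa/B$. ∎

## Appendix B. Proof of Theorem 4

Sections B.1–B.3 treat small $\delta$, using an orbit that bounces between the sides of a narrow wedge. Each crossing takes on the order of $\delta^{-1}$ iterations and reduces the squared distance by only $O(\delta^{-1/3})$. Section B.4 treats the remaining values of $\delta$. Throughout, $x^*=0$ and $f^*=0$.

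### B.1 The planar function

Let $A$ be a sufficiently large absolute constant. The constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute and **do not depend on $A$**. Assume $\delta\le\delta_0:=1/(64A^3)$, and define $n\ge2$ and $X>0$ by
$$\delta=A^{-3}n^{-6},\qquad \kappa=2(A^6+11)X^2.$$
If $C_0\ge2A^9(A^6+11)$, then $\kappa\ge C_0/\delta$ implies $X\ge A^6n^3$.

Write $x=r(\cos\vartheta,\sin\vartheta)$ and $u=X\vartheta$. For $|u|<n^3$, let
$$\phi(u)=\max\Big\{1,\frac{n^4}{(n^3-u)^2},\frac{n^4}{(n^3+u)^2}\Big\},\qquad h(x)=\frac rX\,\phi(u).$$
On $U=[-(n^3-n),\,n^3-n]$ we have
$$1\le\phi\le n^2,\qquad |\phi'|\le\frac{2\phi^{3/2}}{n^2}\le\frac{2\phi}n,\qquad \int_U\phi\le4n^3, \tag{18}$$
with one-sided derivatives at the kinks. Moreover, $\phi=1$ for $|u|\le n^3/2$.

The Hessian of a function $r\varphi(\vartheta)$ has eigenvalues $0$ and $(\varphi+\varphi'')/r$. Each of the three branches of $\phi$ is positive and convex, so $h$ is convex on the sector $|u|<n^3$. It is also positively homogeneous. At points with $u\in U$, its subgradients $p$ satisfy
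$$\|p\|^2\le\frac{\phi^2}{X^2}+\frac{4\phi^3}{n^4}\le\frac{5\phi^3}{n^4}.$$

Let $\mathcal C$ be the closed convex hull of all these subgradients and the disc of radius $1/X$ centered at zero. Let $Y=n^3-2n$, and let $\mathcal W$ be the closed wedge $|u|\le Y$. Define $f=f_1+f_2+f_3$ on $\mathbb R^2$ by
$$f_1(x)=\max_{q\in\mathcal C}\Big\{\langle q,x\rangle-\frac{\|q\|^2}{20}\Big\},\qquad f_2(x)=\frac{A^6}2\operatorname{dist}(x,\mathcal W)^2,\qquad f_3(x)=\frac12(\|x\|-X)_+^2 .$$

All three terms are convex, nonnegative, even in $\vartheta$, and zero at the origin. The gradient of $f_1$ is the maximizer $q$, which is the projection of $10x$ onto $\mathcal C$. So $f$ is $L$-smooth with $L=A^6+11$.

For $\|x\|\le2X$, the choice $q=x/(2X^2)$ gives $f_1(x)\ge\|x\|^2/(4X^2)$. For $\|x\|\ge2X$, we have $f_3(x)\ge\|x\|^2/8$. Thus $f$ is semi-strongly convex with $\mu=1/(2X^2)$, and $L/\mu=\kappa$.

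We work in the region
$$\Omega=\{X/2\le r\le X,\ |u|\le Y+n/A^3\},$$
where $f_3$ and its gradient vanish. Let $x\in\Omega$ and $p\in\partial h(x)$. Homogeneity and $h\ge r/X$ give $\langle q,x\rangle\le h(x)=\langle p,x\rangle$ for all $q\in\mathcal C$. Comparing the maximizer with $p$ yields
$$\|\nabla f_1(x)\|\le\|p\|,\qquad \frac\phi4\le h(x)-\frac{\|p\|^2}{20}\le f_1(x)\le\phi .$$
On $\Omega\setminus\mathcal W$, we have $f_2\le n^2/2$ and $\phi\ge n^2/4$. Since $f_2$ is homogeneous of degree two, we conclude that on $\Omega$,
$$f\asymp\phi,\qquad \|\nabla f_1\|^2\lesssim\frac{\phi^3}{n^4}\le n^2,\qquad \langle\nabla f,x\rangle-f=\frac{\|\nabla f_1\|^2}{20}+f_2\lesssim\frac{\phi^3}{n^4}. \tag{19}$$

Let $e(x)=(-\sin\vartheta,\cos\vartheta)$ be the angular unit vector. With $\omega=(|u|-Y)_+/X$, we have on $\Omega$
$$\operatorname{sign}(u)\,\langle\nabla f_2(x),e(x)\rangle=A^6r\sin\omega\cos\omega . \tag{20}$$
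This quantity is zero at $|u|=Y$ and is $\asymp A^3n$ at $|u|=Y+n/A^3$.

### B.2 One crossing

Let $r_k,\vartheta_k,u_k$ be the coordinates of $x_k$, and put $\phi_k=\phi(u_k)$. By Lemma 1, $r_k$ is nonincreasing. The radial component of $d_k$ at $x_k$ is $(s_k+\ell_k)/r_k$. Denote its angular component by $t_k=\langle d_k,e(x_k)\rangle$. The update (1), together with $\det(x_{k+1},d_k)=\det(x_k,d_k)$, gives
$$r_{k+1}\sin(\vartheta_k-\vartheta_{k+1})=\eta_kt_k,\qquad t_{k+1}=\beta\frac{r_k}{r_{k+1}}t_k+\langle g_{k+1},e(x_{k+1})\rangle . \tag{21}$$

Call a time $j$ a *bounce of strength $a\in[A,A^2]$* if
$$x_j\in\Omega,\qquad |u_j|\ge Y,\qquad s_j\le A^4n^2,\qquad \operatorname{sign}(u_j)\,t_j=an .$$

**Lemma 10.** *Let $j$ be a bounce of strength $a$ with $u_j>0$ and $r_j\ge3X/4$. Let $\tau$ be the first later time with $u_\tau<-Y$. Then*
$$\tau-j\asymp an^6,\qquad r_j^2-r_\tau^2\lesssim A^3n^2,\qquad r_\tau\ge X/2.$$
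*Moreover, for $j\le k<\tau$,*
$$t_k\asymp\frac{an^3}{\phi_k},\qquad u_k-u_{k+1}\asymp\frac{\phi_k^2}{an^3},\qquad s_k\le\beta^{k-j}s_j+O(an^2). \tag{22}$$

**Proof.** The radial component of $d_j$ is $O(A^4n^2/X)=O(1)$, so $\|d_j\|\asymp t_j=an$. As $\ell_j\asymp n^2$, the first step has length $\asymp n/a$, and (21) gives $u_j-u_{j+1}\asymp n/a$. For large $A$, this difference lies between $n/A^3$ and $n/2$. Hence $x_{j+1}\in\Omega\cap\mathcal W$, $\phi_{j+1}\asymp n^2$, and
$$E:=\ell_{j+1}\|d_j\|\asymp an^3 .$$

We show by induction that, for $j<i<\tau$,
$$x_i\in\Omega\cap\mathcal W,\qquad t_i>0,\qquad s_i\le2A^4n^2,\qquad E/2\le\ell_i\|d_i\|\le2E. \tag{23}$$
Let $j\le k<\tau$, and suppose that (23) holds for $j<i\le k$.

For $j\le i\le k$, we then have $\|d_i\|\asymp an^3/\phi_i\ge an$, while the radial component of $d_i$ is $O(1)$. So $t_i\asymp\|d_i\|$. The step has length $\ell_i/\|d_i\|\asymp\phi_i^2/(an^3)$, and (21) gives
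$$u_i-u_{i+1}\asymp\frac{\phi_i^2}{an^3}\le\frac na .$$
For large $A$, the intervals $[u_{i+1},u_i]$ have length at most $n/2$. They lie in $U$ and have disjoint interiors, and (18) shows that $\phi\asymp\phi_i$ on $[u_{i+1},u_i]$. Consequently,
$$\sum_{i=j}^{k+1}\phi_i^3\lesssim an^3\int_U\phi+n^6\lesssim an^6. \tag{24}$$
In particular,
$$k+1-j\lesssim an^6,\qquad \sum_{i=j}^k\eta_i\lesssim\sum_{i=j}^k\frac{\phi_i^3}{a^2n^6}\lesssim\frac1a .$$
By (2),
$$r_j^2-r_{k+1}^2=\sum_{i=j}^k\eta_i(2s_i+\ell_i)\lesssim A^3n^2,$$
and hence $r_{k+1}\ge X/2$.

Suppose now that $k+1<\tau$. Then $x_{k+1}\in\Omega\cap\mathcal W$, where $\nabla f=\nabla f_1$. Since $\|g_{k+1}\|\lesssim n$ and $t_k\gtrsim An$, equation (21) gives $t_{k+1}>0$. By (3), (19) and (24),
$$s_{k+1}\le\beta^{k+1-j}s_j+O(an^2)\le2A^4n^2 .$$

It remains to check the last condition in (23). By (19), (24) and $\ell_i\lesssim n^2$,
$$\sum_{i=j+1}^{k+1}\ell_i^2\|g_i\|^2\lesssim an^6\lesssim E^2/A.$$
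Also $\ell_i\|g_i\|\lesssim n^3\lesssim E/A$ for each $i$ in this sum. Thus $\ell_{j+1}\|d_{j+1}\|\le(1+O(1/A))E$, and iterating (5) gives
$$\ell_{k+1}\|d_{k+1}\|\le(1+O(1/A))E .$$
For $j<i\le k$ we have $\|g_i\|\le\|d_i\|$, so iterating (6) gives
$$\ell_{k+1}^2\|d_k\|^2\ge\beta^{2(k-j)}E^2-O(E^2/A).$$
Now $\delta(k+1-j)\lesssim a/A^3\le1/A$ and $\|d_{k+1}\|\ge\beta\|d_k\|-\|g_{k+1}\|$. Therefore
$$\ell_{k+1}\|d_{k+1}\|\ge(1-O(1/A))E .$$
This closes the induction for large $A$.

The estimates obtained along the way show that $\tau$ is finite, and prove every claim except $\tau-j\gtrsim an^6$. For that claim, note that the intervals $[u_{i+1},u_i]$ cover $[-n^3/2,n^3/2]$. Each one that meets this segment has $\phi_i\asymp1$, and hence length $O(1/(an^3))$. ∎

### B.3 Choosing an orbit that keeps bouncing

We repeatedly use an elementary fact. If a continuous function on a compact interval takes a value at most $\alpha$ and a value at least $\alpha'>\alpha$, then it maps some compact subinterval onto $[\alpha,\alpha']$.

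Fix $r_1=X$ and regard $u_1$ as a parameter. All iterates depend continuously on it, because $\nabla f$ is continuous and $d_k\ne0$. Call a compact interval $I$ of parameters *good at time $j$* if:

- $j$ is a bounce for every parameter in $I$;
- the strength takes both values $A$ and $A^2$ on $I$;
- $X^2-r_j^2\le A^3n^{-4}(j-1)$ throughout $I$.

By (19) and (20), we have $t_1=O(n)$ at $u_1=Y$, and $t_1\gtrsim A^3n$ at $u_1=Y+n/A^3$. Between these two values, $s_1=O(n^2)$. So some interval is good at time $1$.

Let $K=X^2n^4/(4A^3)$, and suppose that $I$ is good at a time $j\le K$. We construct a subinterval that is good at a later time. The sign of $u_j$ is constant on $I$, and by symmetry we take it to be positive. Since $r_j^2\ge3X^2/4$, Lemma 10 applies throughout $I$.

*Arrival time.* Interpolate $u_j,\dots,u_\tau$ linearly in time, and let $\Theta\in[\tau-1,\tau)$ be the time at which the interpolant equals $-Y$. The interpolant is strictly decreasing, starts above $-Y$, and ends strictly below it. These strict inequalities persist for nearby parameters, so $\Theta$ is continuous on $I$.

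We have $\Theta-j\lesssim An^6$ where the strength is $A$, and $\Theta-j\gtrsim A^2n^6$ where it is $A^2$. For large $A$, these values differ by at least two. We can thus pass to a subinterval that $\Theta$ maps onto $[j'-\frac12,j']$, for some integer $j'$. On it,
$$j'\in\{\tau-1,\tau\},\qquad u_{j'}\le-Y<u_{j'-1},\qquad \phi_{j'-1}\asymp n^2 .$$

*Arrival position.* The overshoot $-Y-u_{j'}$ is zero when $\Theta=j'$. When $\Theta=j'-\frac12$, it equals $(u_{j'-1}-u_{j'})/2$, which is $\gtrsim n/A^2$ by (22). Pass to a subinterval that the overshoot maps onto $[0,n/A^3]$. Then $x_{j'}\in\Omega$.

*New strength.* By (22), $0<t_{j'-1}\lesssim A^2n$. Equations (19)–(21) show that $-t_{j'}\le O(n)$ at overshoot zero, and that $-t_{j'}\gtrsim A^3n$ at overshoot $n/A^3$. Pass to a subinterval that $-t_{j'}/n$ maps onto $[A,A^2]$.

*Remaining conditions.* Let $a$ be the strength at time $j$. Since $j'-j\asymp an^6$, we have $1-\beta^{j'-j}\gtrsim a/A^3$. By (3), (19) and (22),
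$$s_{j'}\le\beta^{j'-j}A^4n^2+O(an^2)\le A^4n^2 .$$
The last inequality holds because $(1-\beta^{j'-j})A^4n^2\gtrsim Aan^2$. Finally, $r_j^2-r_{j'}^2\lesssim A^3n^2$ and $j'-j\gtrsim An^6$. So $r_j^2-r_{j'}^2\le A^3n^{-4}(j'-j)$ for large $A$, and the subinterval is good at time $j'$.

After finitely many repetitions, we obtain an initial point whose orbit has a bounce at a time $j>K$. There $r_j\ge X/2$, so $r_k\ge r_1/2$ for all $k\le K$. Since
$$K=\frac{\kappa\,\delta^{-2/3}}{8A^5(A^6+11)},$$
this proves Theorem 4 for $\delta\le\delta_0$.

### B.4 Momentum bounded away from one

Let $\delta>\delta_0$, and set
$$N=\Big\lfloor\frac{\delta^2(\kappa-1)}{2304}\Big\rfloor,\qquad \alpha=\frac1{2\sqrt N},\qquad D=\frac{8\sqrt N}\delta .$$
For large enough $C_0$ and small enough $c_0$, we have $N\ge\max\{1,c_0\kappa\delta^{-2/3}\}$. In $\mathbb R^{N+2}$, with orthonormal basis $e_0,\dots,e_{N+1}$, prescribe the points
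$$x_k=e_k+(D-k\alpha)e_0\qquad(1\le k\le N+1).$$
Let $d_0=0$ and $m_0=0$. For $1\le k\le N$, define
$$d_k=x_k-x_{k+1},\quad g_k=d_k-\beta d_{k-1},\quad m_k(x)=\langle d_k,x-x_{k+1}\rangle,\quad \lambda_k=m_k-\beta m_{k-1}.$$
The affine function $\lambda_k$ has gradient $g_k$, with $\|g_k\|\le3$, and $\lambda_k(x_k)=\|d_k\|^2=2+\alpha^2$. For $1\le i,k\le N$,
$$m_i(x_k)=1+\mathbf 1_{k=i}-\mathbf 1_{k=i+1}+\alpha^2(i+1-k),\qquad m_i(0)=1-\frac4\delta+(i+1)\alpha^2 .$$
Since $\alpha^2|i+1-k|\le1/4$, we get $\lambda_i(x_k)\le3/2$ for $i\ne k$. Also $\lambda_1(0)=m_1(0)\le-2$, and $\lambda_i(0)=\delta m_i(0)+\beta\alpha^2\le-2$ for $i\ge2$.

Define
$$h(z)=\max\Big\{\frac{\|z\|^2}{2D^2},\ \max_{1\le i\le N}\Big(\lambda_i(z)+\frac{\|g_i\|^2}{72}\Big)\Big\},\qquad f(x)=\min_z\big\{h(z)+18\|x-z\|^2\big\}.$$
The Moreau envelope $f$ is convex and $36$-smooth. It satisfies $f(0)=0$ and
$$f(x)\ge\frac{\|x\|^2}{2(D^2+1/36)}.$$
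As $36D^2+1\le\kappa$, it is semi-strongly convex with $\mu=36/\kappa$.

At $z_k=x_k-g_k/36$, the $i$th affine piece of $h$ equals
$$\lambda_i(x_k)+\frac{\|g_i-g_k\|^2-\|g_k\|^2}{72}.$$
Because $\|g_i-g_k\|^2\le36$, this is largest for $i=k$, where it is at least $15/8$. The quadratic piece is at most $(D+2)^2/(2D^2)<1$. Hence $g_k\in\partial h(z_k)$, so $z_k$ attains the minimum defining $f(x_k)$. This gives
$$\nabla f(x_k)=g_k,\qquad f(x_k)=2+\alpha^2=\|d_k\|^2 .$$
ALR-MAG started at $x_1$ therefore has $\eta_k=1$ and visits the prescribed points. For all $k\le N+1$, they satisfy $\|x_k\|\ge D-\sqrt N\ge7D/8\ge\|x_1\|/2$. This completes the proof of Theorem 4. ∎
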